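# Separate Design of Sampler and Compressor for Timely Status Updates: Universal Gap and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by jointly designing the sampler, quantizer and encoder of a status update system. The samples are i.i.d. real variables, sent at one bit per unit time under a mean-squared error constraint. Codeword lengths are real-valued and waiting times are unrestricted. We prove that, for every source distribution and every distortion level, a dithered uniform quantizer with its Shannon code and the best waiting rule comes within 2 time units of the minimum age of information (AoI). Over compactly supported densities with a common bound on their total variation, the worst-case gap tends to exactly $3\kappa/2$ as the distortion vanishes. Here $\kappa\approx0.2303$ is an explicit constant, which is also the exact worst-case loss of the Shannon code for a fixed quantizer. For mixtures of finitely many atoms with a bounded, compactly supported density of weight $\rho$, we determine the minimum AoI up to $o(1)$. Its asymptotic slope against log distortion is $-\frac12\big(\rho+\frac{\sqrt\rho}{1+\sqrt\rho}\big)$. Finally, zero-wait sampling with the best compressor loses at most a factor $\sqrt3$, and this factor is best possible.

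## I. Introduction

When status updates are compressed before transmission, the codeword lengths are the service times of the channel. The best sampling rule depends on these service times, and the best code depends on the sampling rule. It therefore appears that the sampler and the compressor must be designed together. It would be much simpler to take a standard compressor, built with no regard to freshness, and tune only the sampler. This paper asks what that separation costs.

Freshness is measured by the age of information (AoI) [1]. For a given law of i.i.d. service times, Sun et al. [2] showed that a threshold waiting rule is optimal. For the zero-wait sampler, Mayekar, Parag and Tyagi [3] showed that the optimal real-valued code is a Shannon code for a tilted distribution. They also showed that the ordinary Shannon code can lose a factor of order $\sqrt{\log N}$ on an alphabet of size $N$. Li and Zhang [4] posed the joint sampling, quantization and coding problem studied here. For a fixed smooth density with bounded support, they proved that zero-wait sampling, uniform quantization and real-valued Shannon coding are asymptotically optimal as the distortion vanishes, with slope $-\frac34$. Their converse bounds the AoI below by $\frac32$ times the quantizer entropy. For general sources, this bound can be too small by an arbitrarily large factor. In classical quantization theory, Ziv [5] showed that dithered uniform quantization has nearly minimum entropy for every source. That result controls the mean codeword length, whereas the AoI also depends on the second moment.

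In this paper, we study the problem of [4] for arbitrary sources and arbitrary distortion levels, with real-valued lengths and unrestricted waiting.

We make four contributions. First, separate design loses at most an absolute additive constant, with no assumption on the source distribution. In particular, the unbounded loss found in [3] disappears once the sampler may wait. Second, we find the exact worst-case loss for a fixed quantizer, and at high resolution for compactly supported densities of uniformly bounded variation. Third, we determine the high-resolution tradeoff for a class of discrete-continuous mixtures, and its slope for all bounded sources that have a local dimension. Fourth, we find the exact worst-case cost of zero-wait sampling.

The main tool is a formula for the AoI under optimal waiting as a maximum of weighted mean lengths. The idea of linearizing the AoI comes from [3], where the zero-wait cost is treated. The new point is that optimal waiting confines the weights to a bounded subset of $L^2$, uniformly over all sources.

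Section II gives the model. Section III states and proves the results, with some proofs deferred to the appendices. Section IV evaluates the formulas, and Section V concludes.

## II. System Model

The samples are i.i.d. copies of a real random variable $X$ with an arbitrary known law $\mu$. Each sample is quantized, encoded and sent in full over a noiseless channel at one bit per unit time. A new sample is taken only when the channel is idle, at a time chosen before its value is seen. The age is the time elapsed since the generation of the latest delivered sample, and the AoI is its long-run average.

Throughout, $\log=\log_2$, $\|G\|=(E[G^2])^{1/2}$ and $x_+=\max(x,0)$.

### A. Age-based Sampling

After delivering a codeword of length $L$, the sampler waits for a time $Z\ge0$ that may depend on $L$. For i.i.d. lengths, we have [2]
$$
\mathrm{AoI}=\frac{E[(L+Z)^2]}{2E[L+Z]}+E[L].\tag{1}
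$$
We read $0/0$ as $0$, and (1) is infinite if $\|L+Z\|=\infty$. Let $A(L)$ be the infimum of (1) over waiting rules, and let $A_{\rm z}(L)$ be its value for the zero-wait rule $Z=0$. Unlike [2], [4], we impose no fixed cap on $Z$. The rules we use never wait longer than the AoI they achieve.

### B. Age-based Compression

A *compressor* consists of a countable measurable partition $\{C_j\}$ of $\mathbb R$, representation points $c_j$, and lengths $l_j\ge0$ with $\sum_j2^{-l_j}\le1$. Cells of probability zero need no codeword. As in [3], [4], the lengths are real-valued.

These objects may depend measurably on a *dither* $\Theta$, which is independent of $X$, known at both ends, and redrawn for every sample. Our converse bounds therefore cover deterministic compressors as a special case. We write $J$ for the index of the cell containing $X$, and put $Y=c_J$ and $L=l_J$.

### C. Overall Optimization Problem

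For $D>0$, define
$$
\mathrm{AoI}^*(D)=\inf A(L),\qquad \mathrm{AoI}_{\rm z}(D)=\inf A_{\rm z}(L),\tag{2}
$$
where both infima are over compressors with $E[(X-Y)^2]\le D$.

**Definition 1.** Let $\delta=\sqrt{12D}$. The *separate design* shifts the grid $\delta\mathbb Z$ by a uniform dither on $[0,\delta)$ and represents $X$ by the grid point $T$ with $X\in[T-\frac\delta2,T+\frac\delta2)$. It uses the Shannon length
$$
L_{\rm s}=-\log\mu\big([T-\tfrac\delta2,T+\tfrac\delta2)\big)\tag{3}
$$
and the best waiting rule for this length. Its AoI is $\mathrm{AoI}_{\rm sep}(D)=A(L_{\rm s})$.

Given $X$, the error $T-X$ is uniform on $(-\frac\delta2,\frac\delta2]$. Hence it is independent of $X$, and the distortion equals $D$. Moreover, $T$ has density $f_T(t)=\mu([t-\frac\delta2,t+\frac\delta2))/\delta$, so $L_{\rm s}=-\log(\delta f_T(T))$.

### D. Preliminaries

We use the Gish–Pierce converse [6], in the general form proved in [7], [8].

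**Lemma 1.** Let $f$ be a bounded density with bounded support and differential entropy $h(f)$. There is a bounded function $\xi\ge0$, with $\xi(t)\to0$ as $t\to0$, such that every deterministic quantizer of $f$ with mean-squared error $t$ has output entropy at least $h(f)-\frac12\log(12t)-\xi(t)$.

The boundedness of $\xi$ follows from the Shannon lower bound.

For square-integrable $V\ge0$, put $\mathrm{Ent}(V)=E[V\log V]-E[V]\log E[V]$. The Gibbs variational inequality states that
$$
E[VR]\le \mathrm{Ent}(V)+E[V]\log E[2^R].\tag{4}
$$

Finally, with each $\rho\in(0,1]$ we associate
$$
u=\frac{\sqrt\rho}{1+\sqrt\rho},\qquad q=\frac{\rho+u}{1+u},\qquad
g(\rho)=(\rho+u)\log\Big(1+\frac u\rho\Big)-(1+u)\log(1+u).\tag{5}
$$
Note that $\sqrt\rho\,(1-u)=u$. For $\rho<1$, we can also write
$$
g(\rho)=(1-\rho)\log\frac{1-q}{1-\rho}+(\rho+u)\log\frac q\rho .\tag{6}
$$
Define $\kappa=\max_\rho g(\rho)$. Since $g(0^+)=g(1)=0$, the maximum is attained in $(0,1)$. Numerically, $\kappa\approx0.2303$, attained near $\rho=0.044$.

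## III. Main Results

The first two theorems quantify the cost of separation.

**Theorem 1.** For every law $\mu$ on $\mathbb R$ and every $D>0$,
$$
\mathrm{AoI}^*(D)\le \mathrm{AoI}_{\rm sep}(D)\le \mathrm{AoI}^*(D)+2.\tag{7}
$$
Without dither, any uniform quantizer with cell size $2\sqrt D$ and midpoint representation has distortion at most $D$. With its Shannon code and the best waiting rule, its AoI is at most $\mathrm{AoI}^*(D)+3.8$.

**Theorem 2.** Let $\mathcal F$ be the set of densities with bounded support and total variation at most $1$ on $\mathbb R$. Then
$$
\lim_{D\to0}\ \sup_{f\in\mathcal F}\big[\mathrm{AoI}_{\rm sep}(D)-\mathrm{AoI}^*(D)\big]=\tfrac32\kappa\approx0.3455.\tag{8}
$$

**Remark 1.** By rescaling $X$, any other fixed bound on the variation gives the same limit. For each fixed $f\in\mathcal F$ the gap tends to zero, as the proof of Theorem 3 with $\rho=1$ shows. Thus (8) measures exactly how far this convergence is from being uniform.

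The next theorem treats sources with atoms, such as a sensor that usually reads zero. Let $h_{\rm b}$ denote the binary entropy function.

**Theorem 3.** Let $\mu=(1-\rho)\nu+\rho f(x)\,dx$, where $0<\rho\le1$, the law $\nu$ has finite support, and $f$ is a bounded density with bounded support. As $D\to0$,
$$
\mathrm{AoI}^*(D)=(\rho+u)\Big(h(f)+\frac12\log\frac{\rho}{12D}\Big)+(1-\rho)H(\nu)+(1+u)h_{\rm b}(q)+o(1).\tag{9}
$$

**Remark 2.** At $\rho=1$, (9) is the formula of [4], with slope $-\frac34$. The rate-distortion function of such a mixture has slope $-\rho/2$ [9], so the entropy bound suggests the slope $-3\rho/4$. For small $\rho$, the true slope is instead about $-\sqrt\rho/2$.

**Theorem 4.** For every $\mu$ and every $D>0$, we have $\mathrm{AoI}_{\rm z}(D)\le\sqrt3\,\mathrm{AoI}^*(D)$. No smaller constant has this property. For the sources of Theorem 3 with $\rho<1$,
$$
\lim_{D\to0}\frac{\mathrm{AoI}_{\rm z}(D)}{\frac12\log(1/D)}=z(\rho):=
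\begin{cases}\dfrac{\sqrt{\rho(3-2\rho)}-\rho}{1-\rho},&\rho\le\frac12,\\[2mm] \rho+\frac12,&\rho\ge\frac12,\end{cases}\tag{10}
$$
and $z(\rho)>\rho+u$. Thus zero-wait sampling has a strictly suboptimal slope for all these sources.

**Remark 3.** Lemma 2 below gives $A(\lceil L\rceil)\le A(L)+\frac32$. With an actual binary prefix code, the separate design is therefore within $3.5$ of the optimum. The exact constants in this paper refer to real-valued lengths.

We proceed in four steps. We first optimize the sampler and compare codes for a given quantizer. We then compare quantizers, derive the high-resolution tradeoff, and finally remove the waiting.

### A. Shannon Code for a Given Quantizer

For $L\ge0$ with $\|L\|<\infty$, let $\beta(L)$ be the unique $b\ge0$ satisfying $b=\|(L-b)_+\|$. Let
$$
\mathcal W=\{W\ge0:\ E[W]+\|W\|\le1\},
$$
where $W$ ranges over all random variables on the underlying probability space.

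**Lemma 2.** Let $L\ge0$ and $\|L\|<\infty$. The minimum of $E[M^2]/(2E[M])$ over random variables $M\ge L$ is $\beta(L)$, attained at $M=\max(L,\beta(L))$. Moreover, $\beta(L)=\max_{W\in\mathcal W}E[WL]$, so
$$
A(L)=E[L]+\beta(L)=\max_{W\in\mathcal W}E[(1+W)L].\tag{11}
$$
Every $W\in\mathcal W$ satisfies $\|1+W\|\le\frac32$, and
$$
\max\big(\|L\|,\tfrac32E[L]\big)\le A(L)\le\tfrac32\|L\|.\tag{12}
$$

*Proof:* See Appendix A. ∎

The threshold rule in Lemma 2 is that of [2, Theorem 4]. By (11), $A$ is monotone, positively homogeneous and $\frac32$-Lipschitz in $\|\cdot\|$.

If $B$ is an event of probability $\rho$, then $W=(u/\rho)1_B$ lies in $\mathcal W$, because $E[W]=u$ and $\|W\|=1-u$. Hence
$$
A(L)\ge(1-\rho)E[L\mid B^c]+(\rho+u)E[L\mid B].\tag{13}
$$
Equality holds if $L$ equals a constant $a$ on $B^c$ and a constant $a'$ on $B$, with $a\le ua'$. Indeed, $b=ua'$ then solves $b=\|(L-b)_+\|$.

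**Lemma 3.** If $W\in\mathcal W$ and $E[2^R]\le c$ with $c\ge1$, then
$$
E[(1+W)R]\le\kappa+\tfrac32\log c .
$$
Furthermore, $\kappa<0.233$.

*Proof:* See Appendix B. ∎

These lemmas give the following comparison for nonnegative $L,L'$:
$$
L'\le L+R+K,\quad E[2^R]\le1\quad\Longrightarrow\quad A(L')\le A(L)+\kappa+\tfrac32\|K\|.\tag{14}
$$
To see this, assume the right side is finite. Since $P(R>t)\le2^{-t}$, we have $\|L'\|<\infty$. Multiply the hypothesis by the weight $1+W$ that attains (11) for $L'$. Then bound the three terms by (11), Lemma 3 and the Cauchy–Schwarz inequality.

**Theorem 5.** Fix a deterministic quantizer with cell probabilities $p_j$. For every code for this quantizer,
$$
A(-\log p_J)\le A(L)+\kappa .
$$
Equality holds for some finite distribution and some code.

*Proof:* Put $R=-\log p_J-L$. Kraft's inequality gives $E[2^R]\le1$, as in the classical proof of the competitive optimality of Shannon codes [10]. Apply (14) with $K=0$.

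For equality, let $\rho$ maximize $g$ and take $p=(1-\rho,\rho/N,\dots,\rho/N)$. Compare its Shannon code with that of $(1-q,q/N,\dots,q/N)$. For large $N$, both codes attain equality in (13). By (6), their ages differ by $g(\rho)=\kappa$. ∎

### B. Uniform Quantizer for an Arbitrary Source

We run the separate design and a competing compressor on the same $X$, with independent dithers. The next lemma is a pointwise version of Ziv's comparison [5].

**Lemma 4.** Let $(Y,L)$ come from any compressor, and let $\varphi$ be a positive density on $\mathbb R$. Put
$$
K=-\log\big(\delta\varphi(T-Y)\big),\qquad R=L_{\rm s}-L-K .
$$
Then $E[2^R]\le1$ and $E[(T-Y)^2]=D+E[(X-Y)^2]$.

*Proof:* Fix the competitor's dither, which is independent of $T$. Then
$$
2^R=\frac{2^{-L}\varphi(T-Y)}{f_T(T)}\le\frac{\sum_j2^{-l_j}\varphi(T-c_j)}{f_T(T)} .
$$
Integrating against $f_T$ gives at most $\sum_j2^{-l_j}\le1$. The second claim holds because $T-X$ has mean zero and variance $D$, and is independent of $(X,Y)$. ∎

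*Proof of Theorem 1:* The first inequality in (7) holds by definition. For the second, take any compressor with distortion at most $D$, and let $\varphi(x)=\delta^{-1}e^{-2|x|/\delta}$. Then
$$
K=\frac{2\log e}{\delta}|T-Y|,\tag{15}
$$
and $E[(T-Y)^2]\le2D=\delta^2/6$ gives $\|K\|\le2\log e/\sqrt6$. By (14),
$$
A(L_{\rm s})\le A(L)+\kappa+\sqrt{3/2}\,\log e\le A(L)+0.233+1.767 .
$$
Taking the infimum over compressors proves (7).

Now consider an undithered grid with cells $I_i$ of size $2\sqrt D$. Its error is at most $\sqrt D$ pointwise. Let $L'$ be its Shannon length, and put $s_i(y)=\mathrm{dist}(y,I_i)/(2\sqrt D)$. If $y$ has relative position $t\in[0,1]$ in its cell, then
$$
\sum_i3^{-s_i(y)}=1+\tfrac32\big(3^{-t}+3^{t-1}\big)\le3 .
$$
Put $K=(1+s_i(Y))\log3$ on the event $\{X\in I_i\}$. For each value of the competitor's dither,
$$
E[2^{L'-L-K}]\le\sum_j2^{-l_j}\sum_i3^{-1-s_i(c_j)}\le1 .
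$$
On $\{X\in I_i\}$ we have $s_i(Y)\le|X-Y|/(2\sqrt D)$, so $\|K\|\le\frac32\log3$. By (14), the gap is at most $\kappa+\frac94\log3<3.8$. ∎

*Proof of Theorem 2:* The upper bound is proved in Appendix C. For the lower bound, let $\rho$ maximize $g$ and assume $\delta<1$. Put
$$
\delta_0=\delta\sqrt{\frac{1-q}{1-\rho}},\qquad \delta_1=\delta\sqrt{\frac q\rho},\qquad N_0=\lceil2/\delta_0\rceil,\qquad \ell=N_1\delta_1,
$$
where the integer $N_1$ is large enough that $\ell\ge2$. Let $f$ spread mass $1-\rho$ uniformly on $[0,2]$ and mass $\rho$ uniformly on $[3,3+\ell]$. Its variation is $1-\rho+2\rho/\ell\le1$, so $f\in\mathcal F$.

No cell of size $\delta$ meets both intervals, so $L_{\rm s}\ge-\log(\delta f(X))$. By (13),
$$
A(L_{\rm s})\ge(1-\rho)\log\frac{2}{(1-\rho)\delta}+(\rho+u)\log\frac{\ell}{\rho\delta}.
$$

As a competitor, split the two intervals into $N_0$ and $N_1$ equal cells, represented by their midpoints. Give these cells the lengths $a=\log\frac{N_0}{1-q}$ and $a'=\log\frac{N_1}q$, respectively. Kraft's inequality holds, and the distortion is at most $((1-\rho)\delta_0^2+\rho\delta_1^2)/12=D$. Choose $N_1$ so large that $a\le ua'$. Then (13) is an equality for this competitor. Subtracting and using (6), we obtain
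$$
\mathrm{AoI}_{\rm sep}(D)-\mathrm{AoI}^*(D)\ge\tfrac32g(\rho)-(1-\rho)\log\frac{N_0\delta_0}2 .
$$
The last term vanishes as $D\to0$. ∎

In this example, joint design gains $\kappa$ by tilting the code and another $\kappa/2$ by coarsening the rare cells.

The gap stays bounded even against compressors with memory. An *adaptive policy* chooses each waiting time, and the compressor for each new sample, as a function of the entire past. Write $M_i=L_i+Z_i$, and assume the means $E[M_i]$ are finite and not all zero. Using the usual decomposition of the age curve into trapezoids, define its AoI and distortion as
$$
\limsup_{n\to\infty}\frac{\sum_{i=1}^nE[\frac12M_i^2+M_iL_{i+1}]}{\sum_{i=1}^nE[M_i]},\qquad
\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE[(X_i-Y_i)^2].\tag{16}
$$

**Proposition 1.** For every $\mu$ and $D>0$, every adaptive policy with distortion at most $D$ has AoI at least $\mathrm{AoI}_{\rm sep}(D)-5$.

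*Proof:* See Appendix D. ∎

### C. Age-Distortion Tradeoff for Sources Without a Density

*Proof of Theorem 3:* Let $B$ be the event that $X$ is outside the support of $\nu$. Put $n_D=h(f)+\frac12\log\frac\rho{12D}$.

*Converse.* Take any compressor with distortion at most $D$, and let $D_\theta=E[(X-Y)^2\mid B,\Theta=\theta]$. Then $E[D_\Theta]\le D/\rho$. By Markov's inequality, $E[\xi(D_\Theta)]\to0$ uniformly over these compressors. Kraft's inequality, Lemma 1 and Jensen's inequality give
$$
E[L\mid B]\ge H_B(J\mid\Theta)\ge n_D-o(1),\tag{17}
$$
where $H_B$ denotes entropy conditional on the event $B$.

Take $W=(u/\rho)1_B$, and let $\tilde P$ have density $(1+W)/(1+u)$ with respect to $P$. This change of measure replaces the mixture weight $\rho$ by $q$ and leaves $\Theta$ independent of $X$. Let $S=X$ on $B^c$ and $S=*$ on $B$. By (11) and Kraft's inequality,
$$
\frac{A(L)}{1+u}\ge\tilde E[L]\ge\tilde H(J\mid\Theta)=\tilde H(S)-\tilde H(S\mid J,\Theta)+qH_B(J\mid\Theta).
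$$
Here $\tilde H(S)=h_{\rm b}(q)+(1-q)H(\nu)$.

Estimate $S$ by the atom of $\nu$ within $D^{1/4}$ of $Y$, or by $*$ if there is none. For small $D$, an error requires either that $|X-Y|>D^{1/4}$, or that $B$ occurs with $X$ within $2D^{1/4}$ of an atom. Both events have vanishing $\tilde P$-probability, uniformly over compressors. Since $S$ has a fixed finite alphabet, Fano's inequality gives $\tilde H(S\mid J,\Theta)=o(1)$. The lower bound in (9) now follows from (17), $(1+u)q=\rho+u$ and $(1+u)(1-q)=1-\rho$.

*Achievability.* If $\rho<1$, give each atom $x$ its own cell, exact representation, and the length $-\log((1-q)\nu(x))$. On $B$, use the compressor of Definition 1 for the source $f$ at distortion $D/\rho$, with every length increased by $-\log q$. Kraft's inequality and the distortion constraint hold.

The smoothed densities $f_T$ are uniformly bounded, have a common bounded support, and converge to $f$ almost everywhere. Hence $h(f_T)\to h(f)$, and $\int f_T\log^2f_T$ stays bounded. Conditionally on $B$, the length therefore has mean $m=n_D-\log q+o(1)$ and variance $O(1)$.

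Lemma 2 gives $\beta(L)\ge E[WL]=um$. For small $D$, every atom has length below $um$. Thus
$$
\beta(L)\le\|(L-um)_+\|\le\sqrt{\rho(1-u)^2m^2+O(1)}=um+o(1).
$$
It follows that
$$
A(L)=(1-\rho)\big(H(\nu)-\log(1-q)\big)+(\rho+u)m+o(1),
$$
with the first term absent when $\rho=1$. This equals the right side of (9). ∎

Theorem 1 also yields the slope for singular sources.

**Corollary 1.** Suppose that $\mu$ has bounded support and that its local dimension
$$
d(x)=\lim_{r\downarrow0}\frac{\log\mu([x-r,x+r])}{\log r}
$$
exists for $\mu$-almost every $x$. Then
$$
\lim_{D\to0}\frac{\mathrm{AoI}^*(D)}{\log D}=-\frac12A\big(d(X)\big).
$$

*Proof:* Realize $T=X+\delta U$ for all $\delta$, with one $U$ that is uniform on $(-\frac12,\frac12)$ and independent of $X$. The cell in (3) lies between the closed balls about $X$ of radii $\frac\delta2(\frac12-|U|)$ and $\delta$. Hence $L_{\rm s}/\log(1/\delta)\to d(X)$ almost surely.

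If the support has diameter $\ell$, then $E[2^{L_{\rm s}}]\le1+\ell/\delta$. Thus $P(L_{\rm s}>\log(1+\ell/\delta)+t)\le2^{-t}$. The ratios therefore have bounded fourth moments as $\delta\to0$, and they converge in mean square. The homogeneity and continuity of $A$, together with (7), complete the proof. ∎

For example, the uniform law on the middle-thirds Cantor set has slope $-\frac34\log_32$. In general, the slope depends on the distribution of the local dimension and not only on its mean.

### D. Cost of the Zero-wait Sampler

*Proof of Theorem 4:* Take a compressor with $0<A(L)<\infty$, the other cases being trivial, and let $\sigma^2=\mathrm{Var}(L)$. Adding $c\ge0$ to all lengths preserves Kraft's inequality and the distortion. With $m=E[L]+c$,
$$
A_{\rm z}(L+c)=\frac32m+\frac{\sigma^2}{2m}.
$$
If $E[L]\le\sigma/\sqrt3$, choose $m=\sigma/\sqrt3$. By (12), this gives $A_{\rm z}(L+c)=\sqrt3\,\sigma\le\sqrt3A(L)$. Otherwise $\|L\|<2E[L]$, and (12) gives
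$$
A_{\rm z}(L)\le E[L]+\|L\|\le\tfrac53A(L)<\sqrt3A(L).
$$
This proves the universal bound.

For (10), put $a'=E[L\mid B]$ and $t=E[L]/a'\ge\rho$. Then $E[L\mid B^c]=a'(t-\rho)/(1-\rho)$. Jensen's inequality on $B$ and on $B^c$ yields
$$
A_{\rm z}(L)\ge a'\,\frac{(3-2\rho)t+\rho/t-2\rho}{2(1-\rho)}.\tag{18}
$$
Over $t\ge\rho$, the fraction is minimized at $t^*=\max\big(\rho,\sqrt{\rho/(3-2\rho)}\big)$, with value $z(\rho)$. By (17), $a'\ge n_D-o(1)$, which proves the lower bound in (10).

For the upper bound, take the compressor constructed for Theorem 3 and add $an_D$ to the length of each atom, where $a=(t^*-\rho)/(1-\rho)$. Then $L/n_D$ converges in mean square to $L_0=a1_{B^c}+1_B$, and $A_{\rm z}(L_0)=z(\rho)$.

If $\rho<\frac12$, then $a>0$, and (13) gives $z(\rho)\ge A(L_0)>\rho+u$. If $\frac12\le\rho<1$, then $z(\rho)>\rho+u$ because $u<\frac12$. Finally, $z(\rho)/(\rho+u)\to\sqrt3$ as $\rho\to0$. By (9) and (10), the constant $\sqrt3$ cannot be reduced. ∎

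## IV. Numerical Results

Table I evaluates the coefficient of $\frac12\log(1/D)$ for the sources of Theorem 3. The entropy bound is $\frac32E[L_{\rm s}]$, and the last column is $A_{\rm z}(L_{\rm s})$. Their coefficients follow from the proof of Corollary 1, since $d(X)=1_B$ almost surely.

**Table I.** Leading coefficient of the AoI for discrete-continuous mixtures.

| $\rho$ | Entropy bound, $3\rho/2$ | Joint optimum and separate design, $\rho+u$ | Zero-wait, best compressor, $z(\rho)$ | Zero-wait, compressor of Definition 1, $\rho+\frac12$ |
|---|---|---|---|---|
| 1 | 1.5 | 1.5 | 1.5 | 1.5 |
| 0.5 | 0.75 | 0.9142 | 1 | 1 |
| 0.1 | 0.15 | 0.3403 | 0.4768 | 0.6 |
| 0.01 | 0.015 | 0.1009 | 0.1643 | 0.51 |
| 0.0001 | 0.00015 | 0.01000 | 0.01722 | 0.5001 |

The first row is the setting of [4], where all four quantities agree. At $\rho=0.01$, the entropy bound is too small by a factor of about $6.7$, and the standard compressor without waiting has about five times the optimal AoI. Redesigning only the compressor leaves a loss of about $63\%$. Redesigning only the sampler removes the entire leading-order loss.

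## V. Conclusion

For i.i.d. scalar samples under mean-squared error, with real-valued lengths and unrestricted waiting, joint design improves on separate design by at most an absolute constant. The exact worst-case gain is $\kappa$ for a fixed quantizer, and it tends to $3\kappa/2$ at high resolution over the class $\mathcal F$. Giving up waiting can cost a factor approaching $\sqrt3$, even with the best compressor. The constants $2$, $3.8$ and $5$ are not claimed to be sharp. The best constant in (7) lies between $3\kappa/2$ and $2$, and we leave its value open.

## Appendix A: Proof of Lemma 2

The function $b\mapsto\|(L-b)_+\|-b$ is continuous and strictly decreasing from $\|L\|$ to $-\infty$. Hence $\beta=\beta(L)$ is well defined, and $\beta\le\|L\|$. The claims about $L$ are trivial if $L=0$, so assume $\beta>0$.

For square-integrable $M\ge L$,
$$
E[M^2]-2\beta E[M]=E[(M-\beta)^2]-\beta^2\ge E[(L-\beta)_+^2]-\beta^2=0,
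$$
with equality at $M=\max(L,\beta)$. This proves the first claim.

For $W\in\mathcal W$, the Cauchy–Schwarz inequality gives
$$
E[WL]\le\beta E[W]+E[W(L-\beta)_+]\le\beta\big(E[W]+\|W\|\big)\le\beta .
$$
Equality holds throughout for $W=(L-\beta)_+/\big(E[(L-\beta)_+]+\beta\big)$. This proves (11).

For $W\in\mathcal W$, put $w=E[W]$. Then $w\le\|W\|\le1-w$, so $w\le\frac12$ and
$$
\|1+W\|^2\le1+2w+(1-w)^2=2+w^2\le\tfrac94 .
$$
This gives the upper bound in (12). The constant weight $W=\frac12$ gives $A(L)\ge\frac32E[L]$. Finally, $L^2\le(L-\beta)_+^2+2\beta L$ pointwise, so
$$
E[L^2]\le\beta^2+2\beta E[L]\le A(L)^2.\qquad∎
$$

## Appendix B: Proof of Lemma 3

Let $V=1+W$. Since $E[V]\le\frac32$, by (4) it suffices to show that $\mathrm{Ent}(V)\le\kappa$. Assume $W\ne0$. As $E[W]\in(0,\frac12]$, there is a $\rho\in(0,1]$ for which the number $u$ in (5) equals $E[W]$. Then $E[W^2]\le(1-u)^2=u^2/\rho$.

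The function
$$
\psi(x)=\frac{(1+x)\ln(1+x)}x=1+\int_0^1\ln(1+tx)\,dt
$$
is increasing and concave on $[0,\infty)$. Jensen's inequality for the probability measure $(W/u)\,dP$ gives
$$
E[V\ln V]=E[W\psi(W)]\le u\,\psi\Big(\frac{E[W^2]}u\Big)\le u\,\psi\Big(\frac u\rho\Big)=(\rho+u)\ln\Big(1+\frac u\rho\Big).
$$
Hence $\mathrm{Ent}(V)\le g(\rho)\le\kappa$.

For the numerical bound, the tangent to $\psi$ at $x=4$ gives
$$
\psi(x)\le\tfrac32\ln5-1+\frac{4-\ln5}{16}\,x\le1.4142+0.1495x .
$$
Also, $(1+u)\ln(1+u)\ge u+\frac{u^2}{2+2u/3}\ge u+\frac37u^2$ for $0\le u\le\frac12$. Therefore, for every $\rho$,
$$
\begin{aligned}
g(\rho)\ln2&\le1.4142u+0.1495(1-u)^2-u-\tfrac37u^2\\
&\le0.1495+0.1152u-0.279u^2<0.1614<0.233\ln2 .\qquad∎
\end{aligned}
$$

## Appendix C: Proof of the Upper Bound in Theorem 2

Fix $\epsilon\in(0,\frac12)$, $f\in\mathcal F$, and a compressor with distortion at most $D$ and $A(L)<\infty$. Let $V=1+W$ attain (11) for $L_{\rm s}$, and put $G=L_{\rm s}-L$. Then $A(L_{\rm s})-A(L)\le E[VG]$. We bound this expectation by truncating the cells, a device used for entropy in [8].

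*A typical event.* Put $r=\delta/\epsilon$, and let $v(x)$ be the variation of $f$ on $[x-2r,x+2r]$. Then $\int v\le4r$. Call $x$ *good* if $f(x)>0$ and $v(x)\le\epsilon f(x)$. The probability that $X$ is not good is at most $\int v/\epsilon\le4r/\epsilon$. Let
$$
\Omega=\{X\text{ is good and }|X-Y|\le r\}.
$$
By Chebyshev's inequality,
$$
P(\Omega^c)\le\eta:=\frac{4\delta}{\epsilon^2}+\frac{\epsilon^2}{12}.
$$

*Contribution of $\Omega$.* For each value of the competitor's dither, let $\lambda_j$ be the Lebesgue measure of $C_j'=C_j\cap[c_j-r,c_j+r]$. On $\Omega$ we have $X\in C'_J$, and $\lambda_J>0$ almost surely. Define
$$
R_1=\log\frac{2^{-L}}{\lambda_Jf(X)},\qquad R_2=\log\frac{\lambda_J^2}{\delta^2}\qquad\text{on }\Omega,
$$
and set $R_1=R_2=0$ on $\Omega^c$. On $\Omega$, the cell in (3) has mass at least $(1-\epsilon)\delta f(X)$. Hence
$$
G1_\Omega\le R_1+\tfrac12R_2-\log(1-\epsilon).\tag{19}
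$$

Integrating over each $C_j'$ and using Kraft's inequality gives $E[1_\Omega2^{R_1}]\le1$. Thus $E[2^{R_1}]\le1+\eta$.

If $C_j'$ contains a good point $x$, then $(1-\epsilon)f(x)\le f\le(1+\epsilon)f(x)$ on $C_j'$. A set of measure $\lambda_j$ has second moment at least $\lambda_j^3/12$ about any point. With $\gamma=\frac{1+\epsilon}{1-\epsilon}$, it follows that
$$
\mu(C_j')\lambda_j^2\le(1+\epsilon)f(x)\lambda_j^3\le12\gamma\int_{C_j'}(t-c_j)^2f(t)\,dt .
$$
Summing over these cells and averaging over the dither gives $E[1_\Omega2^{R_2}]\le12\gamma D/\delta^2=\gamma$. Thus $E[2^{R_2}]\le\gamma+\eta$.

*Contribution of $\Omega^c$.* Apply Lemma 4 with the Cauchy density $\varphi(x)=[\pi\delta(1+x^2/\delta^2)]^{-1}$. Then $G=R+K$, where $E[2^R]\le1$ and $E[2^K]\le7\pi/6<4$. By the Cauchy–Schwarz inequality, $E[2^{G/2}]\le2$. Hence $E[G_+^4]\le C^4$ for an absolute constant $C$, and Hölder's inequality gives
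$$
E[VG1_{\Omega^c}]\le\tfrac32C\eta^{1/4}.
$$

Combining this with (19) and Lemma 3, we obtain
$$
E[VG]\le\tfrac32\kappa+\tfrac32\log\frac{1+\eta}{1-\epsilon}+\tfrac34\log(\gamma+\eta)+\tfrac32C\eta^{1/4}.
$$
The right side depends on neither $f$ nor the compressor. Letting $D\to0$ and then $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Proposition 1

Run the compressor of Definition 1 on the same samples, with independent dithers. Let $\mathcal H_i$ be the history through sample $i$, including $M_i$. Apply Lemma 4 conditionally, with $K_i$ as in (15). This gives
$$
L_{{\rm s},i}=L_i+R_i+K_i,\qquad E[2^{R_i}\mid\mathcal H_{i-1}]\le1 .
$$
Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $L=L_I$, $M=M_I$ and $k=1.2$. Since $k>2\log e/\sqrt6$, the distortion constraint gives $\|K_I\|\le k$ and $\|K_{I+1}\|\le k$ for all large $n$.

Let $\alpha_n$ be the first ratio in (16). We may assume $\|M\|<\infty$, since otherwise $\alpha_n=\infty$. Then $\|L_{\rm s}\|<\infty$ by (14). Jensen's inequality gives $E[R_{i+1}\mid\mathcal H_i]\le0$, so
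$$
E[L_{i+1}\mid\mathcal H_i]\ge E[L_{\rm s}]-E[K_{i+1}\mid\mathcal H_i].
$$
Put $x=\|M\|/E[M]$ and $b=x\|M\|/2=E[M^2]/(2E[M])$. Lemma 2 gives $b\ge\beta(L)$. Multiply the last display by $M_i$, average, and use the Cauchy–Schwarz inequality. Since $M_iL_{i+1}\ge0$, we obtain
$$
\alpha_n\ge b+\big(E[L_{\rm s}]-kx\big)_+ .\tag{20}
$$

Suppose first that $\|L\|\le2k$. Then (20) and (14) give
$$
\alpha_n\ge A(L)-E[L]\ge A(L_{\rm s})-\kappa-\tfrac72k>A(L_{\rm s})-5 .
$$

Suppose next that $\|L\|>2k$. We claim that $b-kx\ge\beta(L)-2k$. This is immediate for $x\le2$. For $x>2$,
$$
b-kx\ge x\big(\tfrac12\|L\|-k\big)\ge\|L\|-2k\ge\beta(L)-2k .
$$
For $W\in\mathcal W$ with $w=E[W]>0$, Jensen's inequality gives
$$
\mathrm{Ent}(W)\le w\log\frac{E[W^2]}{w^2}\le2w\log\frac1w<1.1 .
$$
Lemma 2 and (4) then give $\beta(L_{\rm s})\le\beta(L)+1.1+k$. By (20),
$$
\alpha_n\ge E[L_{\rm s}]+\beta(L)-2k\ge A(L_{\rm s})-1.1-3k>A(L_{\rm s})-5 .\qquad∎
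$$
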